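# Minimax Rates for Over-the-Air Federated Learning with Energy-Harvesting Devices: From an Error Floor to $\Theta(1/\sqrt{KT})$

Claude

*Autonomous unpublished manuscript*

***Abstract*—**We study over-the-air (OTA) federated learning (FL) in which blind energy-harvesting (EH) devices run $\tau$ local stochastic gradient steps and transmit unscaled updates to a server with $K$ antennas. For strongly convex losses, the recent bound of Bagci, Tegin, Kazemi, and Duman diverges under decaying stepsizes when $K$ is finite, and retains an error floor as $K\to\infty$. We show that changes at the server alone give a mean-square error of order $1/T+1/\sqrt{KT}$ after $T$ iterations, for every $K\ge1$ and for unequal, time-varying harvesting rates. Our main result is a converse for every $\tau\ge2$. It holds for all server strategies, including those with full channel knowledge and adaptive, user-specific models and learning rates. The two bounds agree up to an absolute constant on horizons ranging from linear to cubic in the model dimension. For losses with $\beta$ bounded derivatives, the optimal exponent of $1/T$ on this range is $1-1/\beta$.

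***Index Terms*—**Federated learning, over-the-air computation, energy harvesting, client drift, minimax lower bounds.

## I. INTRODUCTION

In federated learning (FL), mobile devices (MDs) improve a common model on their own data and report the changes to a parameter server (PS) [2]. Over-the-air (OTA) computation lets them report simultaneously. If the PS has several antennas, the MDs need no channel state information (CSI) [3].

The authors of [1] analyze such a system for energy-harvesting (EH) devices without transmit-power adaptation. Their main theorem leaves two obstacles to convergence under decaying stepsizes. With finitely many antennas, the bound grows linearly in time. With infinitely many, it approaches a floor proportional to $2(\tau-1)\Gamma+\tau\bar\epsilon c$, where $\Gamma$ measures data heterogeneity, $\bar\epsilon$ bounds the gradient error caused by scheduling, and $c$ is an unspecified constant.

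Several studies avoid the first obstacle by changing the link. In [4], the MDs amplify their updates by a growing factor, which gives an $O(1/T)$ rate. In [5], the same rate is obtained when the effective noise power decays as $1/t^2$. The scheme in [6] combines normalization with channel inversion. These mechanisms are unavailable in the model of [1]. The authors of [7] analyze noisy federated averaging for non-convex losses and ask for lower bounds that apply to every algorithm.

Other works modify only the PS. Separate server stepsizes are studied in [8], [9], amplification of updates over several iterations in [10], and extrapolation over learning rates in [11]. With fixed channel noise, such methods face a trade-off. A small learning rate reduces client drift, but it also weakens the transmitted signal.

The converses known to us do not decide whether this trade-off is fundamental. Those in [8], [12], [13] concern a prescribed aggregation rule. The converse in [14] allows coded gradients and involves no client drift. In [15], an adversary chooses the bias of a gradient oracle separately for each accuracy parameter. Here, one fixed loss determines the drift at all learning rates, and the PS may try to identify and cancel it.

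In this paper, we show that the trade-off cannot be avoided, and we determine the resulting rate. Our contributions are the following:

- We sharpen and extend [1, Theorem 1]. The floor due to $\Gamma$ disappears, the scheduling error enters quadratically, and a server gain controls the channel noise.
- We give a scheduler under which the error vanishes for every finite $K$. It needs only a lower bound on the harvesting probabilities.
- We prove a converse for all PS strategies. In high dimension, it matches the leading term of the upper bound in every system parameter.
- We extend both bounds to losses with any fixed number of bounded derivatives.

The upper bounds adapt established techniques [8]–[11], [16]. The main new ingredient is a family of losses on which the second local step erases the information collected by the first, simultaneously for all but the smallest learning rates.

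Section II describes the model, Section III gives the upper bounds, and Section IV presents the converse and the extension to smoother losses. Section V concludes the paper.

*Notations:* We write $[i]\triangleq\{1,\dots,i\}$. The Euclidean and operator norms are denoted by $\|\cdot\|$, and the Frobenius norm by $\|\cdot\|_F$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

## II. SYSTEM MODEL AND PRELIMINARIES

We use the model of [1] with equal dataset sizes. The objective is $F=\frac1M\sum_{m=1}^MF_m$ on $\mathbb R^{2N}$, where $F_m$ is the average of the sample losses of user $m$. The minimizer of $F$ is $\theta^*$.

A scheduled user receives a model $\theta^0$ and a learning rate $\eta$. Using independent mini-batches $\xi^i$, it computes

$$\theta^{i+1}=\theta^i-\eta\nabla F_m(\theta^i,\xi^i),\qquad 0\le i<\tau, \tag{1}$$

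and forms $\Delta\theta_m=\theta^\tau-\theta^0$. We call this computation a *run*.

### A. EH DEVICES

Each user has a unit battery, which is initially empty. At the start of iteration $t$, user $m$ harvests one unit with probability $p_e^m(t)\ge p>0$, independently across users and iterations. A run and its transmission cost one unit. The PS knows the battery states and selects a set $\mathcal S(t)$ of charged users.

### B. OTA AGGREGATION WITH BLIND TRANSMITTERS

The two halves of $\Delta\theta_m$ form the real and imaginary parts of $x_m(t)\in\mathbb C^N$. Antenna $k\in[K]$ receives

$$y_k(t)=\sum_{m\in\mathcal S(t)}h_{m,k}(t)\circ x_m(t)+z_k(t), \tag{2}$$

where $\circ$ is the entrywise product. All fading and noise entries are independent, with distributions $\mathcal{CN}(0,\sigma_h^2)$ and $\mathcal{CN}(0,\sigma_z^2)$, respectively.

The estimate $\Delta\hat\theta(t)$ of [1], [3] stacks the real and imaginary parts of

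$$\frac1{K|\mathcal S(t)|\sigma_h^2}\sum_{k=1}^K\Big(\sum_{m\in\mathcal S(t)}h_{m,k}(t)\Big)^*\circ y_k(t).$$

Our rates involve the effective noise power

$$\nu\triangleq\frac{\sigma_z^2N}{KMp\,\sigma_h^2}.$$

## III. SERVER GAIN AND SCHEDULING FOR EXACT CONVERGENCE

The PS groups consecutive iterations into *frames*. Throughout frame $j$, it broadcasts the same model $\theta_j$ and learning rate $\eta_j$. If the frame contains $n$ transmissions, the PS sets

$$\theta_{j+1}=\theta_j+\frac{\gamma_j}{n}\sum_{t\in\text{frame }j}|\mathcal S(t)|\,\Delta\hat\theta(t), \tag{3}$$

where $\gamma_j>0$ is the server gain. One-iteration frames with $\gamma_j=1$ give the algorithm of [1].

### A. CONVERGENCE ANALYSIS

*1) Preliminaries:* Every $F_m$ is $L$-smooth and $\mu$-strongly convex, and $\kappa\triangleq L/\mu$. We take $\theta_0=0$ and assume $\|\theta^*\|\le R$. Stochastic gradients are unbiased and satisfy

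$$\mathbb E\|\nabla F_m(\theta,\xi)-\nabla F_m(\theta)\|^2\le G^2,\qquad \|\nabla F_m(\theta^*)\|\le G. \tag{4}$$

In [1], $G^2$ bounds the full second moment along the iterates. Such a bound cannot hold on the whole space under strong convexity, so we use (4) instead.

We assume that, given the past, the schedule of a frame is independent of the mini-batches, fading, and noise in that frame. Let $n_j\ge1$, $S_j$, and $\epsilon_j$ be deterministic numbers such that, in frame $j$,

$$n\ge n_j,\qquad|\mathcal S(t)|\le S_j,\qquad\Big\|\frac1n\sum_t\sum_{m\in\mathcal S(t)}\nabla F_m(\theta^*)\Big\|\le\epsilon_j .$$

For one-iteration frames, the last quantity is the gradient approximation error of [1], evaluated at $\theta^*$.

*2) Convergence Rate:* The following bound has the same form as [1, Theorem 1].

**Theorem 1.** *Let $0<\eta_j\le1/(3L\tau)$ and $\alpha_j\triangleq\gamma_j\eta_j\tau\le1/(32L)$. Then*

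$$\mathbb E\|\theta_J-\theta^*\|^2\le\Big(\prod_{j=0}^{J-1}A(j)\Big)\|\theta_0-\theta^*\|^2+\sum_{j=0}^{J-1}B(j)\prod_{i=j+1}^{J-1}A(i),$$

*with $A(j)\triangleq1-\mu\alpha_j/4$ and*

$$B(j)\triangleq\frac{\gamma_j^2\sigma_z^2N}{Kn_j\sigma_h^2}+\frac{4\alpha_j^2G^2}{n_j}\Big(\frac{2S_j}K+\frac1\tau\Big)+\frac52\alpha_jL\eta_j^2\tau(\tau-1)G^2+\frac{5\alpha_j\epsilon_j^2}\mu .$$

*Proof:* See Appendix A. ∎

**Remark 1** (The Unmodified Algorithm). Consider one-iteration frames with $\gamma_j=1$, $\epsilon_j\le\bar\epsilon$, $\eta_j\to0$, and $\sum_j\eta_j=\infty$. In the large-$K$ regime, the limiting bound is at most $20\bar\epsilon^2/\mu^2$, regardless of $\Gamma$. Our stepsize range is narrower than that of [1], but every decaying sequence eventually enters it.

For finite $K$, Lemma 1 in Appendix A shows that each update with $\gamma_j=1$ has variance at least $\sigma_z^2N/(KM\sigma_h^2)$. Exact convergence therefore requires a change in the algorithm.

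### B. QUOTA-BASED USER SCHEDULING

Let $Q\triangleq\lceil4\ln(2M)\rceil$, and use frames of length $T_f\triangleq\lceil4Q/p\rceil$. A user is *eligible* if it is charged and has transmitted fewer than $Q$ times in the current frame. In each iteration, the PS schedules eligible users in index order, up to a maximum of $\lceil Mp\rceil$.

If every user completes its quota, the PS applies (3), and $\epsilon_j=0$. Otherwise, it keeps $\theta_{j+1}=\theta_j$. The gains are chosen so that $\alpha_j=16/(\mu(j+512\kappa))$. The learning rate is $\eta=1/(3L)$ for $\tau=1$, and

$$\eta=\frac1\tau\min\Big\{\frac1{3L},\Big(\frac\nu{L\mu G^2T}\Big)^{1/4}\Big\}\qquad\text{for }\tau\ge2.$$

**Corollary 1** (Convergence with Finitely Many Antennas). *Define*

$$\mathcal E\triangleq\frac G\mu\sqrt{\frac{\kappa\nu}T}=\sqrt{\frac{LG^2\sigma_z^2N}{\mu^3\sigma_h^2KMp\,T}}.$$

*For every $K\ge1$ and $T\ge T_f$, the model $\hat\theta$ held by the PS after $T$ iterations satisfies*

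$$\mathbb E\|\hat\theta-\theta^*\|^2\le C\Big[\mathcal E\,\mathbf 1_{\{\tau\ge2\}}+\frac{\kappa^2\nu}T+\frac{G^2}{\mu^2MpT}\Big(\frac1\tau+\frac{\lceil Mp\rceil}K\Big)+\frac{\kappa^2T_f^2R^2}{T^2}\Big]. \tag{5}$$

*Proof:* See Appendix B. ∎

## IV. FUNDAMENTAL LIMITS FOR ARBITRARY SERVER STRATEGIES

### A. A MATCHING CONVERSE

We now give the PS much more freedom. A *strategy* selects $\mathcal S(t)$ and sends each scheduled user its own model and its own learning rate in $(0,1/L]$. These choices may be randomized. They may depend on the battery states and on all earlier received signals and individual channel gains.

After $T$ iterations, the strategy outputs any function $\hat\theta$ of its observations. It knows the system parameters but not the losses. The users follow (1) and (2).

**Theorem 2.** *Let $M\ge2$, $\tau\ge2$, $L\ge2\mu$, $p_e^m(t)=p$, and $N\ge C\ln(MT\tau)$. For every strategy, there is a problem satisfying the assumptions of Section III-A on the losses for which*

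$$\mathbb E\|\hat\theta-\theta^*\|^2\ge c\min\Big\{\mathcal E,\ \frac{N\kappa\nu}T,\ \frac{G^2}{L\mu},\ R^2\Big\}. \tag{6}$$

*In this problem, the datasets are finite and each local step uses one uniformly drawn sample. Every sample loss is $L$-smooth and $\mu$-strongly convex.*

*Proof:* See Appendix C. ∎

Replacing $L$ by $\min\{L,\mu\tau\}$ gives a converse that covers every learning rate allowed in [1, Theorem 1].

**Corollary 2** (Minimax Rate). *Under the conditions of Theorem 2, suppose that $T\ge T_f$, that the last two terms in (5) are at most $\mathcal E$, and that*

$$\frac{G^2}{\mu^2N}\le\mathcal E\le\min\Big\{\frac{G^2}{L\mu},R^2\Big\}.$$

*Then the minimax mean-square error lies between $c\,\mathcal E$ and $C\,\mathcal E$.*

*Proof:* Since $\kappa\nu/T=\mu^2\mathcal E^2/G^2$, the assumptions give $\kappa^2\nu/T\le\mathcal E\le N\kappa\nu/T$. Now apply (5) and (6). ∎

If all parameters other than $N$ and $T$ are fixed and $N$ is large, these conditions hold for $C'N\le T\le c'N^3$. Here $C'$ and $c'$ depend on the fixed parameters.

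**Remark 2** (The Cost of Local Steps). With one local step, (5) is $O(1/T)$. With two or more, no scheduler, combiner, or server optimizer improves on $1/\sqrt{KT}$ in the range of Corollary 2.

Recovering an $O(1/T)$ error is possible if $\nu=O(1/T)$. By (6), this condition is also necessary when $N\ge T$. For comparison, the analysis of plain federated averaging in [5] asks for quadratic decay of the noise power. Our converse does not apply to devices that rescale or encode their updates, as in [4], [6], [14].

### B. LOSSES WITH HIGHER-ORDER SMOOTHNESS

Fix an integer $\beta\ge2$. Assume in addition that every sample loss is $C^\beta$, that its derivatives of orders $2,\dots,\beta$ have operator norm at most $L$, and that its gradient at $\theta^*$ has norm at most $G$.

**Theorem 3.** *Under the conditions of Theorem 2 and for $T\ge\nu$, the minimax mean-square error $\mathcal E_\beta^*$ over this class satisfies*

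$$c_\beta\min\Big\{\Big(\frac\nu T\Big)^{1-1/\beta},\frac{N\nu}T\Big\}\le\mathcal E^*_\beta\le C_\beta\Big[\Big(\frac\nu T\Big)^{1-1/\beta}+\frac1T\Big].$$

*The positive constants depend only on $\beta,\tau,L,\mu,G,R,M$, and $p$.*

*Proof:* See Appendix D. ∎

The two sides have the same order on the range $C'N\le T\le c'N^3$. The exponent $1-1/\beta$ is the one found by Polyak and Tsybakov [17] for optimization from noisy function values, although the users here compute gradients.

## V. CONCLUSIONS

A server gain and quota-based scheduling make OTA FL with blind EH devices converge to the exact optimum with any number of antennas. With at least two local steps, the resulting error is minimax optimal up to an absolute constant on the range of Corollary 2. Extrapolation over learning rates attains the optimal exponent for smoother losses.

We have not optimized the constants, and the constant in the converse is very small. Our bounds also do not match when $N$ is fixed and $T\to\infty$. The optimal rate in that regime remains open.

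## APPENDIX A: PROOF OF THEOREM 1

The first lemma is the channel computation underlying [1], [3].

**Lemma 1.** *Given $\mathcal S=\mathcal S(t)\neq\emptyset$ and the updates, $\Delta\hat\theta(t)$ has mean $|\mathcal S|^{-1}\sum_{m\in\mathcal S}\Delta\theta_m$ and total variance*

$$\frac1{K|\mathcal S|}\Big(\sum_{m\in\mathcal S}\|\Delta\theta_m\|^2+\frac{\sigma_z^2N}{\sigma_h^2}\Big).$$

*Proof:* For one symbol and one antenna, $\bar h=\sum_mh_m$ and $y$ are jointly circular Gaussian. Hence $\mathbb E[\bar h^*y]=\sigma_h^2\sum_mx_m$, and

$$\operatorname{Var}(\bar h^*y)=\mathbb E|\bar h|^2\,\mathbb E|y|^2=|\mathcal S|\sigma_h^2\Big(\sigma_h^2\sum_m|x_m|^2+\sigma_z^2\Big).$$

Average over the independent antennas, normalize, and sum over the symbols. ∎

Condition on the past and on the schedule of the frame, and drop the index $j$. Let $\operatorname{avg}$ denote the average over the $n$ runs in the frame. Define

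$$\mathbf e=\theta-\theta^*,\qquad D_m=F_m(\theta)-F_m(\theta^*)-\langle\nabla F_m(\theta^*),\mathbf e\rangle,$$

$$\mathcal D=\operatorname{avg}D_m,\qquad\mathcal W=\operatorname{avg}\frac1\tau\sum_{i<\tau}\mathbb E\|\theta^i-\theta\|^2.$$

Strong convexity and smoothness give $\mathcal D\ge\frac\mu2\|\mathbf e\|^2$ and $\|\nabla F_m(\theta)-\nabla F_m(\theta^*)\|^2\le2LD_m$.

**Step 1: Bounding the drift.** Let $\bar\theta^i$ be the iterates of (1) with exact gradients. The exact gradient step is nonexpansive. Therefore $\|\bar\theta^i-\theta\|\le i\eta\|\nabla F_m(\theta)\|$ and $\mathbb E\|\theta^i-\bar\theta^i\|^2\le i\eta^2G^2$.

It follows that $\mathbb E\|\theta^i-\theta\|^2\le i^2\eta^2(6G^2+8LD_m)$. Using $\frac1\tau\sum_{i<\tau}i^2\le\tau(\tau-1)/3$ and $\eta\tau L\le1/3$, we obtain

$$L\mathcal W\le2L\eta^2\tau(\tau-1)G^2+\tfrac8{27}\mathcal D. \tag{7}$$

**Step 2: Moments of the update.** Write (3) as $\theta^+=\theta-\alpha\hat d$, and let $d_m=-\Delta\theta_m/(\eta\tau)$. Convexity and smoothness yield

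$$\langle\nabla F_m(\theta^i),\mathbf e\rangle\ge F_m(\theta)-F_m(\theta^*)-\tfrac L2\|\theta^i-\theta\|^2.$$

By Lemma 1,

$$\langle\mathbb E\hat d,\mathbf e\rangle\ge\mathcal D-\epsilon\|\mathbf e\|-\tfrac L2\mathcal W. \tag{8}$$

Split each stochastic gradient into four parts: the gradient at $\theta^*$, its change from $\theta^*$ to $\theta$, its change from $\theta$ to $\theta^i$, and the sampling noise. The sampling noises are uncorrelated, so

$$\mathbb E\|\operatorname{avg}d_m\|^2\le4\Big(\epsilon^2+2L\mathcal D+L^2\mathcal W+\frac{G^2}{n\tau}\Big),$$

$$\operatorname{avg}\mathbb E\|d_m\|^2\le4(2G^2+2L\mathcal D+L^2\mathcal W).$$

With $q=\max_t|\mathcal S(t)|/(Kn)\le1$, Lemma 1 gives

$$\mathbb E\|\hat d\|^2\le\mathbb E\|\operatorname{avg}d_m\|^2+q\operatorname{avg}\mathbb E\|d_m\|^2+\frac{\sigma_z^2N}{Kn\sigma_h^2\eta^2\tau^2}. \tag{9}$$

**Step 3: Contraction.** Expand $\|\mathbf e-\alpha\hat d\|^2$ and use (8), (9), and $\alpha L\le1/32$:

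$$\begin{aligned}\mathbb E\|\theta^+-\theta^*\|^2\le{}&\|\mathbf e\|^2-\tfrac32\alpha\mathcal D+\tfrac54\alpha L\mathcal W+2\alpha\epsilon\|\mathbf e\|+4\alpha^2\epsilon^2\\&+4\alpha^2G^2\Big(2q+\frac1{n\tau}\Big)+\frac{\gamma^2\sigma_z^2N}{Kn\sigma_h^2}.\end{aligned}$$

After (7) is inserted, the terms in $\mathcal D$ total at most $-\alpha\mathcal D\le-\alpha\mu\|\mathbf e\|^2/2$. Moreover, $2\epsilon\|\mathbf e\|\le\mu\|\mathbf e\|^2/4+4\epsilon^2/\mu$ and $4\alpha\le1/\mu$. Thus

$$\mathbb E\|\theta^+-\theta^*\|^2\le A(j)\|\mathbf e\|^2+B(j). \tag{10}$$

Iterating (10) proves the theorem.

## APPENDIX B: PROOF OF COROLLARY 1

**Step 1: A frame succeeds with probability at least $1/2$.** Condition on the past. Call an iteration *blocked* for user $m$ if at least $\lceil Mp\rceil$ other users are eligible. Each blocked iteration contains $\lceil Mp\rceil$ transmissions, so there are at most $Q/p$ of them. At least $\lceil2Q/p\rceil$ iterations are therefore unblocked.

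Whether an iteration is blocked does not depend on the current arrival at $m$. Hence the number of arrivals at $m$ in unblocked iterations stochastically dominates a $\operatorname{Bin}(\lceil2Q/p\rceil,p)$ variable. Each such arrival results in a transmission until the quota is met.

By the Chernoff bound, user $m$ misses its quota with probability at most $e^{-Q/4}\le1/(2M)$. A union bound completes this step.

**Step 2: Solving the recursion.** For $j_0\ge2$ and nonnegative $a_j,X,Y$, we have

$$a_{j+1}\le\Big(1-\frac2{j+j_0}\Big)a_j+\frac X{(j+j_0)^2}+\frac Y{j+j_0}\ \ \forall j\quad\Longrightarrow\quad a_J\le\frac{j_0^2a_0}{J^2}+\frac XJ+\frac Y2. \tag{11}$$

Indeed, with $w_j=(j+j_0-1)(j+j_0-2)$, the hypothesis gives

$$w_{j+1}a_{j+1}\le w_ja_j+X+Y(w_{j+1}-w_j)/2.$$

Sum over $j$ and use $w_J\ge J^2$.

The schedule depends only on the arrivals, and a failed frame leaves the model unchanged. By (10) and Step 1, $a_j=\mathbb E\|\theta_j-\theta^*\|^2$ satisfies

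$$a_{j+1}\le(1-\mu\alpha_j/8)a_j+B(j),$$

with $n_j=MQ$, $S_j=\lceil Mp\rceil$, and $\epsilon_j=0$.

Apply (11) with $j_0=512\kappa$ and $J=\lfloor T/T_f\rfloor\ge T/(2T_f)\ge Tp/(10Q)$. Up to an absolute constant, this gives the last two terms of (5) plus

$$\frac\nu{\mu^2\eta^2\tau^2T}+\kappa\eta^2\tau(\tau-1)G^2.$$

Substituting the chosen $\eta$ proves (5).

## APPENDIX C: PROOF OF THEOREM 2

We hide the minimizer in a small perturbation of a quadratic. With a small learning rate, a run crosses the perturbed region and collects little information. With a large one, the first step lands in a thin tube along the drawn sample, where a second perturbation cancels the effect of the first. The PS cannot aim at a tube because it cannot separate the samples within a run.

Hiding structure in random directions is a standard device in oracle lower bounds [18]. The cancelling function below is a variant of the Moreau envelope.

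**Step 1: Coordinates and perturbations.** Let $0<D^2\le\min\{R^2,G^2/(100L\mu)\}$, and set

$$\lambda=\frac{2L}3,\qquad\rho=\frac{2\mu}L\le1,\qquad g=\frac G{10},\qquad r=\sqrt\rho\,D,\qquad\Omega=\frac g{\lambda r}\ge1.$$

In this appendix, we write

$$\theta=(rx,ry,Dz),\qquad \phi=(x,y,z)\in\mathbb R\times\mathbb R^{N-1}\times\mathbb R^N.$$

Subscripts $x,y,z$ denote these three blocks. Let $P=\operatorname{diag}(1,I,\rho I)$. A learning rate $\eta$ corresponds to $s=\eta\lambda\in(0,2/3]$.

Fix $a=10^{-12}$, so that $160^{2N}(9a)^{N-2}\le e^{-N}$ for $N\ge4$. Fix three smooth cutoffs with values in $[0,1]$:

- $\chi$ equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$;
- $\psi$ equals $0$ on $(-\infty,1/a]$ and $1$ on $[1/a+1,\infty)$;
- $\omega$ equals $1$ on $(-\infty,2/3]$ and $0$ on $[0.7,\infty)$.

Let $0<\delta\le\delta_0$, where the absolute constant $\delta_0$ is fixed below. For $w\in\mathbb R^N$ with $\|w\|<2$, define

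$$U(\phi,w)=-\delta\langle w,z\rangle\chi(\|\phi\|^2),\qquad\Phi_s(\phi,w)=(I-sP)\phi-sP\nabla U(\phi,w).$$

Gradients are taken in the spatial variable. For small $\delta_0$, we have $\|\nabla^2U\|\le1/8$.

For $s\in[0,3/4]$, the map $(I-sP)^{-1}\Phi_s$ then differs from the identity by a contraction. Thus $\Phi_s(\cdot,w)$ is a diffeomorphism, and its inverse Jacobian has norm at most $8$. Define $W$ by

$$W(s,\Phi_s(\phi,w),w)=-U+\tfrac s2\langle\nabla U,P(I-sP)^{-1}\nabla U\rangle.$$

Differentiate in $\phi$ and use $(\partial_\phi\Phi_s)^{\mathsf T}=I-sP-s\nabla^2U\,P$ to obtain

$$\nabla W(s,\Phi_s(\phi,w),w)=-(I-sP)^{-1}\nabla U(\phi,w). \tag{12}$$

If $\|\zeta\|>1$, the preimage of $\zeta$ is $(I-sP)^{-1}\zeta$, so $W(s,\zeta,w)=0$.

Let $\mathcal V=\{v\in\mathbb R^{2N}:\|v\|\le1,\ \|v_y\|\ge1/2\}$, and let $e_1$ be the unit vector of the $x$ coordinate. For $v\in\mathcal V$ and $b\in\{-1,1,2\}$, put

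$$u=bP^{1/2}(4e_1+v),\qquad\ell=\ell(\phi)=\frac{\langle u_y,y\rangle}{\|u_y\|^2},\qquad\hat s=-\frac\ell\Omega,$$

$$V_{b,v}(\phi,w)=\psi(-\ell)\,\omega(\hat s)\,(1-\rho\hat s)^2\,W(\hat s,\phi-\ell u,w).$$

We set $V_{b,v}=0$ wherever a cutoff vanishes. This function is smooth and is supported in the closed *tube*

$$\mathcal T_{b,v}=\{\phi:\ell(\phi)\le-1/a,\ \|\phi-\ell(\phi)u\|\le1\}.$$

**Lemma 2.** *The derivatives of $U$ and $V_{b,v}$ of order $k$ in $(\phi,w)$ have operator norm at most $C_k\delta$, where $C_k$ depends only on $k$. Moreover, $\partial_w\nabla_{x,y}U$ and $\partial_w\nabla_{x,y}V_{b,v}$ have rank at most $3$.*

*Proof:* The bound for $U$ follows from the product rule on its bounded support.

Repeated differentiation of $\Phi_s(\phi,w)=\zeta$ expresses the derivatives of the inverse in $(s,\zeta,w)$ as finite sums of compositions of $(\partial_\phi\Phi_s)^{-1}$ and derivatives of $\Phi_s$. For $\|\zeta\|\le1$ we have $\|\phi\|\le4$, so all these factors are bounded independently of $N$ and $\rho$. The chain rule gives the bound for $W$. The bound for $V_{b,v}$ follows from $\|u\|\le10$, $\|\nabla\ell\|\le2$, and $\Omega\ge1$.

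For the rank, let $h\in\mathbb R^N$ be orthogonal to $w$, $z$, and $v_z$. Both functions are invariant when their $z$ and $w$ arguments are reflected along $h$. Their $(x,y)$-gradients at $(\phi,w+th)$ are therefore even in $t$, and the derivative at $t=0$ vanishes. ∎

Choose $\delta_0\le1/4$ so that $U$ and every $V_{b,v}$ have gradient norm at most $a$ and Hessian norm at most $1/8$.

**Step 2: The learning problem.** Every $\phi\in\mathcal T_{b,v}$ satisfies $\|u_y-y/\ell\|\le a$ and $\|y\|\ge|\ell|\|u_y\|$. Consequently,

$$\operatorname{dist}(v_y,\mathbb Ry)\le a,\qquad\|y\|>1. \tag{13}$$

Let $n=\lceil e^{N/3}\rceil$. Call a list $v_1,\dots,v_n\in\mathcal V$ *separated* if $\operatorname{dist}(v_{j',y},\mathbb Rv_{j,y})>2a$ for all $j\ne j'$.

For a separated list and fixed $b$, the tubes are disjoint. Indeed, a common point of two tubes, ordered so that $|\ell|\le|\ell'|$, would give $\|u'_y-(\ell/\ell')u_y\|\le2a$. By (13), the tubes also avoid the closed unit ball, which supports $U$.

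Choose $b_1,\dots,b_M\in\{-1,1,2\}$ with sum zero. User $m$ holds the samples $(b_m,v_j)$, $j\in[n]$, with loss

$$f(\theta,(b,v))=\tfrac\lambda2\theta^{\mathsf T}P\theta+gb\langle4e_1+v,\theta\rangle+\lambda r^2\Pi_b(\phi,w),\qquad\Pi_b=U+\sum_{j=1}^nV_{b,v_j}.$$

Its Hessian is $\lambda P^{1/2}(I+\nabla^2\Pi_b)P^{1/2}$. For a separated list, this lies between $\mu I$ and $LI$.

Let $\|w\|\le1$. At $\phi=(0,0,\delta w)$, the gradients of the first and third terms of $f$ cancel. Since $\sum_mb_m=0$,

$$\theta^*=(0,0,\delta Dw). \tag{14}$$

Sample gradients at $\theta^*$ have norm at most $10g=G$, and the sampling variance is at most $4g^2$ everywhere. All the assumptions therefore hold.

In the coordinates $\phi$, a local step with sample $v^i$ and corresponding vector $u^i$ is

$$\phi^{i+1}=(I-sP)\phi^i-sP\nabla\Pi_b(\phi^i,w)-s\Omega u^i. \tag{15}$$

**Step 3: The tubes remain hidden.** An *ideal run* follows (15) with $\Pi_b$ replaced by $U+V_{b,v^0}$ when $i=1$, and by $U$ otherwise.

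For $v$ uniform on $\mathcal V$ and any fixed affine line $\mathcal L\subset\mathbb R^{N-1}$,

$$\Pr\{\operatorname{dist}(v_y,\mathcal L)\le9a\}\le8^{2N}(9a)^{N-2}\le20^{-2N}e^{-N}. \tag{16}$$

To see this, enclose the event in a product of two intervals of radius $1$, an $(N-2)$-ball of radius $9a$, and a unit $N$-ball. With $9a$ replaced by $1$, this product fits in a ball of radius $2$. On the other hand, $\mathcal V$ contains a ball of radius $1/4$.

**Lemma 3.** *Consider an ideal run with fixed $\theta^0,\eta,w$ and independent uniform samples from $\mathcal V$. Let $i\ge2$ and $l<i$. For every affine line $\mathcal L(\theta^i)$ that depends measurably on $\theta^i$,*

$$\Pr\{\operatorname{dist}(v^l_y,\mathcal L(\theta^i))\le a\}\le e^{-N}.$$

*Proof:* First let $l\le i-2$. We prove the claim with $9a$ in place of $a$, conditionally on all samples except $v^l$ and $v^{i-1}$. With $\varsigma=\eta g|b|$, we can write

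$$\theta^i=\Psi(v^l)-\eta gb\,v^{i-1}.$$

Changing $v^l$ moves $\theta^{l+1}$ by at most $2\varsigma$. Later steps without the tube term are nonexpansive in $\theta$. The tube term occurs once and displaces an iterate by at most $\eta\lambda r\le\varsigma$. Thus the range of $\Psi$ has diameter at most $4\varsigma$, and $\theta^i$ lies in a fixed ball of radius $5\varsigma$.

Given $v^l$, the density of $\theta^i$ is at most $1/(\varsigma^{2N}\operatorname{vol}\mathcal V)$. This is at most $20^{2N}$ times the uniform density on that ball. If $\theta^i$ were uniform on the ball and independent of $v^l$, then (16) would apply. The actual probability is therefore at most $e^{-N}$.

Now let $l=i-1$, and condition on the samples before $v^{i-2}$. By (15),

$$y^i=(1-s)^2y^{i-2}-s\Omega b\big[(1-s)v_y^{i-2}+v_y^{i-1}+o\big],\qquad\|o\|\le2a.$$

Suppose that $v_y^{i-1}$ is within $a$ of $\mathcal L(\theta^i)$. Then $v_y^{i-2}$ is within $3a/(1-s)\le9a$ of another affine line determined by $\theta^i$. The first case applies. ∎

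Draw the list independently and uniformly from $\mathcal V$. By (16), it is separated with probability at least $1-n^2e^{-N}\ge1/2$.

Draw the sample indices of all $n_0=MT\tau$ potential local steps in advance. The *ideal process* uses the given strategy and the same randomness as the real process, but executes ideal runs. Call a run *long* if $s\Omega\ge1/a+1$, and *short* otherwise.

Let $\mathcal G$ be the event that the following hold in the ideal process:

1. All $n_0$ indices are distinct.
2. No iterate $\phi^i$ with $i<\tau$ lies in a tube of its user, except possibly $\phi^1\in\mathcal T_{b,v^0}$.
3. In every long run, $\|\phi^i\|>1$ for $1\le i<\tau$.

By induction over the steps, the real and ideal processes coincide on $\mathcal G$.

**Lemma 4.** *Given $w$ and the energy arrivals, $\Pr(\mathcal G^c)\le1/(N\tau^2)$.*

*Proof:* Condition 1 fails with probability at most $n_0^2/n$. Condition on distinct indices, and on the fading, the noise, and the randomness of the PS.

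For Condition 2, fix an iterate and a list vector $v_j$. If $v_j$ is assigned to no run, it is independent of the iterate. Otherwise, let it be the sample $v^l$ of some run, and condition on all list vectors not assigned to that run. This fixes whether the run is executed, as well as its starting point and learning rate.

Apart from the permitted exception, there are two possibilities. The iterate may be independent of $v^l$, in which case (13) and (16) apply. Otherwise, it is a function of some $\theta^i$ of that run with $i\ge2$ and $i>l$. In particular, all later iterations depend on the run only through $\theta^\tau$, and $\tau\ge2$. In this case, (13) and Lemma 3 apply. Each pair therefore contributes at most $e^{-N}$.

For Condition 3, the event $\|y^i\|\le1$ forces $v_y^{i-1}$ to lie within $1/(s\Omega)\le a$ of a previously determined point. Thus (16) applies again.

Altogether,

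$$\Pr(\mathcal G^c)\le n_0^2/n+n_0(n+1)e^{-N}\le4n_0^2e^{-N/3}.$$

This is at most $1/(N\tau^2)$ when $N\ge C\ln n_0$. ∎

**Step 4: Sensitivity of an update.** For a real run, let $\mathbf J=\partial\theta^\tau/\partial w$, with the starting point, learning rate, and samples held fixed. Let $\vartheta$ be the angle between $y^0$ and $v_y^0$. We take $\cot\vartheta=0$ if $y^0=0$.

**Lemma 5.** *For a separated list, $\|\mathbf J\|_F^2\le C\delta^2r^2\tau^2N$. If $\mathcal G$ also holds, then*

$$\|\mathbf J\|_F^2\le C\delta^2r^2\Big(1+\frac{\rho N}{\Omega^2}+N\cot^2\vartheta\Big).$$

*Proof:* The Jacobians $\mathbf J^i=\partial\theta^i/\partial w$ satisfy $\mathbf J^0=0$ and

$$\mathbf J^{i+1}=(I-\eta\nabla^2F_m(\theta^i))\mathbf J^i-srP^{1/2}\partial_w\nabla\Pi_b(\phi^i,w).$$

The matrix multiplying $\mathbf J^i$ has norm at most $1$. By Lemma 2, the last term has Frobenius norm at most $Cs\delta r\sqrt{1+\rho N}$. It vanishes outside the unit ball and the tubes. Summing over the steps proves the first claim. Now assume $\mathcal G$.

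*Short runs.* Suppose $b>0$, the other sign being symmetric. Since $u_x^i\ge3$, (15) gives

$$x^{i+1}\le(1-s)x^i-2s\Omega.$$

If $x^i\ge-1$, the coordinate decreases by at least $s\Omega$. Once it is below $-1$, it stays there. Thus at most $2/(s\Omega)+1$ iterates lie in the unit ball, and at most one lies in a tube. Since $s\le C/\Omega$,

$$\|\mathbf J\|_F\le C\delta r\sqrt{1+\rho N}/\Omega.$$

*Long runs.* Only $U$ acts in the first step, only $V=V_{b,v^0}$ acts in the second, and no perturbation acts later. This remains true near the given $w$, because the ball and the tubes are closed. Hence $\|\mathbf J\|_F\le\|\mathbf J^2\|_F$.

The $w$-Jacobian of $(x^2,y^2)$ has operator norm at most $C\delta$. Its rank is at most $3$, by the reflection argument of Lemma 2 applied to directions orthogonal to $w,z^0,v_z^0$. These coordinates contribute at most $C\delta^2r^2$ to $\|\mathbf J^2\|_F^2$.

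Up to terms independent of $w$, the block $z^2$ equals $-\rho sZ(\phi^0,w)$, where

$$Z(\phi,w)=(1-\rho s)\nabla_zU(\phi,w)+\nabla_zV\big(\Phi_s(\phi,w)-s\Omega u^0,w\big).$$

Suppose $\ell(\phi)=0$. The $y$-block of $\Phi_s(\phi,w)$ is a multiple of $y$. At the argument of $V$, we therefore have $\ell=-s\Omega$ and $\hat s=s$. Both cutoffs equal $1$, and $W$ is evaluated at $(s,\Phi_s(\phi,w),w)$. Since $\ell$ does not depend on $z$, (12) gives the cancellation

$$Z(\phi,w)=0\qquad\text{for all }w\text{ whenever }\ell(\phi)=0.$$

By Lemma 2, $\partial_wZ$ is $C\delta$-Lipschitz in $\phi$ in operator norm. The distance from $\phi^0$ to the hyperplane $\ell=0$ is $\|y^0\||\cos\vartheta|$. Thus

$$\|\partial_wZ(\phi^0,w)\|\le C\delta\|y^0\||\cos\vartheta|.$$

If $\|y^0\|\sin\vartheta>3$, then $\phi^0$ is outside the unit ball. Also, $\phi^1$ is outside the tube, because $(1-s)\|y^0\|\sin\vartheta>1$. In that case $Z(\phi^0,\cdot)$ vanishes identically.

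In all cases, $\|\partial_wZ(\phi^0,w)\|\le C\delta|\cot\vartheta|$. The $z$-block therefore contributes at most

$$CD^2\rho^2N\delta^2\cot^2\vartheta\le C\delta^2r^2N\cot^2\vartheta.\qquad ∎$$

In the ideal process with distinct indices, the direction of $v_y^0$ is uniform and independent of the past. Hence the conditional mean of $\cot^2\vartheta$ is at most $1/(N-4)$. In either process, the number of runs is at most the number of energy arrivals, whose mean is $MpT$.

Use the second bound of Lemma 5 on $\mathcal G$, and the first bound together with Lemma 4 on $\mathcal G^c$. Conditioning on a separated list costs at most a factor $2$. For every $\|w\|\le1$, we obtain

$$\mathbb E\Big[\sum_{\text{runs}}\|\mathbf J\|_F^2\ \Big|\ \text{separated}\Big]\le C\,MpT\,\delta^2r^2\Big(1+\frac{\rho N}{\Omega^2}\Big). \tag{17}$$

**Step 5: From sensitivity to error.** We use the van Trees inequality [19] in the following form. Let a scalar parameter have an absolutely continuous prior density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. Let the likelihood be absolutely continuous in the parameter, with zero-mean score and prior-averaged Fisher information $\bar I$. Then every estimator has Bayes mean-square error at least $1/(I_0+\bar I)$.

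Condition the list on being separated. Draw the coordinates of $w$ independently with density $\sqrt N\cos^2(\pi\sqrt Nw_i/2)$ on $|w_i|\le N^{-1/2}$. Then $\|w\|\le1$ and $I_0=\pi^2N$.

After the last iteration, reveal the list, the sample indices, the fading, the arrivals, and the randomness of the PS. These are independent of $w$. Given them, the likelihood of the received signals is a product of conditional Gaussian densities. Their means are smooth in $w$ with bounded derivatives, so the regularity conditions hold.

The scores of different iterations are martingale differences. The fading in each iteration is zero-mean, independent across users, and independent of the current Jacobians. Hence the averaged Fisher information matrix $\bar{\mathbf I}$ satisfies

$$\operatorname{Tr}\bar{\mathbf I}=\frac{2K\sigma_h^2}{\sigma_z^2}\,\mathbb E\sum_{\text{runs}}\|\mathbf J\|_F^2\le C\frac{NT}\nu\delta^2r^2\Big(1+\frac{\rho N}{\Omega^2}\Big),$$

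by (17). Apply the scalar inequality to each coordinate, with the others revealed, and then use the Cauchy–Schwarz inequality. Every estimator $\hat w$ satisfies

$$\mathbb E\|\hat w-w\|^2\ge\frac{N^2}{\pi^2N^2+\operatorname{Tr}\bar{\mathbf I}}.$$

Now use (14), $r^2=\rho D^2$, $\rho=2/\kappa$, and $\rho/\Omega^2=(4\mu/3)^2D^2/g^2$. This gives

$$\mathbb E\|\hat\theta-\theta^*\|^2\ge c\Big[\frac1{\delta^2D^2}+\frac T{\kappa\nu}\Big(\frac1N+\frac{\mu^2D^2}{G^2}\Big)\Big]^{-1}. \tag{18}$$

The left side is an average over admissible problems, so at least one of them satisfies (18). Taking $\delta=\delta_0$ and $D^2=\min\{\mathcal E,R^2,G^2/(100L\mu)\}$ proves (6).

## APPENDIX D: PROOF OF THEOREM 3

In this appendix, constants may depend on the parameters listed in the theorem.

**Step 1: Extrapolation.** We use Richardson extrapolation, which was applied to federated averaging in [11]. Fix a starting point with $\|\theta\|\le R$, and fix the mini-batches of a run. Define

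$$d_m(\eta)=\frac1\tau\sum_{i<\tau}\nabla F_m(\theta^i(\eta),\xi^i).$$

We have $\|\nabla F_m(\theta',\xi)\|\le G+L\|\theta'-\theta^*\|$ for all $\theta'$. Induction on $i$ in (1) then shows that $d_m$ and its first $\beta-1$ derivatives are bounded by $C$ on $[0,1/L]$. Also, $\mathbb Ed_m(0)=\nabla F_m(\theta)$.

Let $c_l=(-1)^{l-1}\binom{\beta-1}l$. Bounding the finite difference of order $\beta-1$ gives, for $(\beta-1)\eta\le1/L$,

$$\Big\|\sum_{l=1}^{\beta-1}c_l\,\mathbb Ed_m(l\eta)-\nabla F_m(\theta)\Big\|\le C\eta^{\beta-1}.$$

**Step 2: The upper bound.** At the model $\theta_j$, the PS runs $\beta-1$ quota frames with learning rates $\eta,2\eta,\dots,(\beta-1)\eta$. All of them succeed with probability at least $2^{1-\beta}$.

On success, the PS combines their estimates $\hat d$ from Appendix A with the weights $c_l$. The result has bias at most $C\eta^{\beta-1}$ and, by (9), second moment at most $C(1+\nu/\eta^2)$. The PS takes a step of size $\alpha_j=2^\beta/(\mu(j+2))$ and projects onto $\|\theta\|\le R$. On failure, it keeps the model.

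Strong convexity and Young's inequality show that $a_j=\mathbb E\|\theta_j-\theta^*\|^2$ satisfies

$$a_{j+1}\le\Big(1-\frac2{j+2}\Big)a_j+C\alpha_j\eta^{2\beta-2}+C\alpha_j^2\Big(1+\frac\nu{\eta^2}\Big).$$

Apply (11) with $\eta=(\nu/T)^{1/(2\beta)}/(\beta L)$ and $J=\lfloor T/((\beta-1)T_f)\rfloor$. If $J=0$, the trivial bound $R^2\le C/T$ suffices.

**Step 3: The lower bound.** Use the construction of Appendix C with $L$ replaced by $2\mu$, so that $\rho=1$ and $r=D$. Take

$$D=c'(\nu/T)^{1/(2\beta)},\qquad\delta=c'D^{\beta-2}.$$

By Lemma 2, the derivative of a sample loss of order $k\in\{3,\dots,\beta\}$ has norm at most $C_k\lambda\delta D^{2-k}$. For sufficiently small $c'$, this is at most $L$, and the restrictions on $D$ and $\delta$ hold. The problem therefore belongs to the class. Substituting into (18) completes the proof.
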